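\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{\textsc{Theorem}}[section]
\newtheorem{proposition}[theorem]{\textsc{Proposition}}
\newtheorem{lemma}[theorem]{\textsc{Lemma}}
\newtheorem*{definition*}{\textsc{Definition}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pb}{\bar p}

\title{\bfseries Just-in-Time Liquidity in Competitive Concentrated Pools: An Ever-Present Monopolist Provider Never Lowers the Cost of a Market Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A just-in-time (JIT) liquidity provider (LP) improves the execution of the swaps it serves, but it also changes what passive LPs are willing to post. We determine the net effect when both kinds of LP choose their price ranges. In our model prices are continuous, small passive LPs enter freely, traders send market orders, and a single JIT LP recognizes informed orders. If the JIT LP is always present, then no trader is better off and the pool is nowhere deeper than in the competitive market without it. This holds for every population of traders with concave utilities and every convex inventory cost. With no inventory cost, the ever-present JIT LP earns on each uninformed order at least the whole trading cost of that order in the JIT-free market, and the pool empties if too few traders would pay the highest price in the range. Under random arrival, traders with a common valuation are no better off on average if their trading needs have nonincreasing mean residual life. Without that condition they can gain. Finally, for a JIT LP with no inventory cost, we give a settlement rule under which pool depth and every trader's surplus weakly increase with the arrival probability.
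\end{abstract}

\section{Introduction}

On a public blockchain, a swap is visible before it is executed. A just-in-time (JIT) liquidity provider (LP) uses this interval to add liquidity to an automated market maker (AMM) for that swap alone. The trader meets a deeper pool and gets a better price, and this gain is what empirical studies report as price improvement. But the pool against which the gain is measured was posted by passive LPs who expected to lose part of their flow. To evaluate JIT liquidity, one needs the pool they would have posted without it.

\citet{CJZ} made this point in a model where all LPs must use one given price range. They found that a JIT LP crowds out passive LPs when uninformed demand responds weakly to depth, and complements them when it responds strongly. The exchanges on which JIT liquidity occurs, however, let each LP choose a range. The JIT LP can then decide at which price to step in, and passive LPs can leave some prices while staying at others.

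Does JIT liquidity help traders once these choices are free? We study a market with continuous prices, free entry of small passive LPs, market orders, and one JIT LP who can tell informed orders from uninformed ones. If the JIT LP is always present, the answer is no, whatever the elasticity of demand (Theorem \ref{thm:main}). Every order, and every increment of an order, costs at least as much as in the competitive market without JIT liquidity. The result allows any distribution of concave utilities and any convex inventory cost, including a capital limit. It needs no equilibrium selection, because it covers every allocation of passive liquidity in which no position loses money.

The loss can be large. An ever-present JIT LP with no inventory cost earns on each uninformed order at least what that order would have cost in the JIT-free market, and the trader pays the passive LPs on top of this. For inelastic traders we solve for the equilibrium in closed form (Proposition \ref{prop:closed}). If price impact without JIT liquidity is linear and the fee is small, a trader records a price improvement of 25\% while paying 50\% more than in the JIT-free market.

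Price-sensitive demand brings a further risk. The outermost passive position limits what the JIT LP can charge, but in the JIT LP's presence it earns fees only when the price moves beyond it. If traders will not pay that much, the position is withdrawn, and the next one is in the same situation. With no inventory cost, this can empty a pool that would otherwise be deep (Theorem \ref{thm:freeze}).

When the JIT LP arrives at random and traders share one valuation, the relevant condition concerns the tail of trading needs. Traders cannot gain on average if needs have nonincreasing mean residual life. For every regular distribution that violates this condition, there is a market in which they do gain (Theorem \ref{thm:tail}).

The harm can be avoided by changing how swaps are settled. Suppose a JIT LP with no inventory cost pays each displaced position what it would have earned, and rebates a fixed share of the remainder to the trader. Then depth and every trader's surplus weakly increase with the JIT LP's presence, for every population of traders. Any rule that never crowds out passive LPs must compensate them at least this much (Theorem \ref{thm:rule}).

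\subsection{Literature Review}

We take the timing, the information structure and the notion of a liquidity freeze from \citet{CJZ}. Our results do not contradict theirs, which assume a fixed range, a fixed passive endowment and unlimited trading needs. \citet{Trotti} let the JIT LP choose a range and find that it reduces slippage, holding the swap and the passive liquidity fixed. Both are endogenous here. \citet{HRS} study equilibrium concentrated liquidity without a JIT LP. On the empirical side, \citet{WanAdams} document JIT liquidity, \citet{Adams} measure its price improvement, and \citet{Sadeghi} find that passive LPs in concentrated pools tend to underperform the pool as a whole. \citet{KMY} study a different hold-up problem, in which a proprietary venue changes its terms after an order is routed to it.

The closest theory concerns limit order books. Our JIT-free benchmark is the competitive book of \citet{Glosten}, adapted to AMM fees. Our JIT LP behaves like the last-moving specialist of \citet{Rock} and \citet{Seppi}; see also \citet{ParlourSeppi}. The choice of a clean-up price, and the idea that break-even conditions determine the order sizes at which each price is reached, are Seppi's. Proposition \ref{prop:closed} is a continuous-price version of his calculation. In his model order sizes are exogenous, prices are discrete, and the specialist yields to the book at equal prices. The ranking of the two market structures then depends on order size. Our traders choose their orders in anticipation of the last mover. To our knowledge, the resulting dominance theorem, the freeze conditions and the tail criterion are new.

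Our settlement rule combines two existing ideas: paying an incumbent its forgone margin \citep{BaumolSidak}, and refunding back-running profits to the trader \citep{Flashbots}. What we add is the equilibrium guarantee and the necessity of full compensation.

\subsection{Institutional Details}

In a concentrated pool, a swap consumes liquidity in order of price. LPs at the same price share volume pro rata, so a large deposit captures almost all the volume at that price. Rival JIT LPs typically bid for one place in the block, and the winner chooses its position as a monopolist \citep{CJZ,Trotti}.

As an illustration, let passive LPs offer 10 coins at 10 basis points above fundamental value and 10 more at 20 basis points. Further coins cost 50 basis points. A trader orders 25 coins. The JIT LP can sell 25 coins at 10, or 15 coins at 20, or 5 coins at 50, and it chooses the second option. The trader's average markup falls from 22 to 16 basis points, and the passive LPs at 20 sell nothing. They sell to an uninformed trader only when the JIT LP chooses the price of 50.

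\section{Model}

The agents are a continuum of small passive LPs, one JIT LP, a trader, and an arbitrageur. We consider purchases of a risky coin whose fundamental value is normalized to one. Sales use the liquidity on the other side of the current price and can be treated in the same way.

\subsection{Automated Market Maker}

Prices are stated as \emph{markups} over fundamental value, including the fee. They lie in $[f,\pb]$, where $f>0$ is the fee rate and $\pb\in(f,\infty)$ is the top of the pool's range. Whatever the pool does not supply is bought at markup $\pb$ from an outside venue whose quote is never stale. A market without a useful outside venue corresponds to $\pb$ above all valuations.

A \emph{profile} is a nondecreasing, right-continuous function $m:[0,\infty)\to[f,\pb]$ for which $L=\inf\{x:m(x)=\pb\}$ is finite. The unit at position $x$ is offered at markup $m(x)$. Units $x<L$ belong to passive LPs and the others to the outside venue. A lower profile is a deeper pool, and $L=0$ is a \emph{liquidity freeze}. The posted cost of $q$ units is
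\[
C(q)=\int_0^q m(x)\,dx .
\]
Units are filled in order of position. On a flat piece of $m$, this is the limit of fine ticks, where priority is bought by a negligible price concession. The JIT LP's units go first among those with the same markup.

\subsection{Sequential Game}

\paragraph{Period 1: Passive LPs Post Liquidity.} Their choices determine $m$. Each unit has a holding cost $\kappa\ge0$.

\paragraph{Period 2: A Trader Submits a Market Order.} With probability $\alpha\in[0,1)$ the trader is informed, and knows that the value will rise by a random amount $z\ge0$ with finite mean. Otherwise the trader is uninformed, and values $q$ units at $u(q)$ above their fundamental value. The function $u$ is random, continuous, concave and nondecreasing, with $u(0)=0$. It is constant beyond a random \emph{need} $n>0$ with $\E[n]<\infty$. Writing $u'$ for the right derivative, let
\[
N(x,p)=\P(u'(x)\ge p),\qquad S(x)=\P(n>x).
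\]
Traders have a \emph{common valuation} $v$ if $u(q)=v\min\{q,n\}$. We also allow \emph{inelastic} traders, who always order $n$. For them we set $v=\infty$, so that $u'=\infty$ on $[0,n)$.

\paragraph{Period 3: The JIT LP Chooses a Position.} The JIT LP arrives with probability $\pi$, independently of the trader. It sees the order and whether the trader is informed. Supplying $k$ units costs it $\Gamma(k)$, where $\Gamma:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $\Gamma(0)=0$. Infinite values represent a capital limit. \citet{CJZ} have $\Gamma=0$ in their baseline model.

\paragraph{Period 4: The Swap Is Executed.} The JIT LP then withdraws.

\paragraph{Period 5: The Price Moves or the Trade Is Reversed.} After an informed order, the value rises by $z$. After an uninformed order, the arbitrageur reverses the profitable part of the price move. A passive unit sold to an uninformed trader at markup $p$ ends with income $\varphi(p)$, where $\varphi$ is continuous and nondecreasing and $0<\varphi(p)\le p$. With a proportional fee on inputs and pool price $s=(1+p)/(1+f)$,
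\begin{equation}\label{eq:phi}
\varphi(p)=fs+\min\{s-1,f\}.
\end{equation}
A limit order book has $\varphi(p)=p$.

\subsection{Strategies and Utilities}

\paragraph{The JIT LP.} Consider an uninformed order $q$. If $y$ units come from the profile, price priority prevents the JIT LP from selling above $m(y)$. It attains this bound by placing its $q-y$ units at $m(y)$. It therefore solves
\begin{equation}\label{eq:jit}
\max_{0\le y\le q}\ G(y,q),\qquad G(y,q)=m(y)(q-y)-\Gamma(q-y).
\end{equation}
Let $y(q)$ be its choice. The \emph{clearing markup}, the JIT LP's revenue and the trader's payment are
\[
\tau(q)=m(y(q)),\qquad R(q)=\tau(q)\,(q-y(q)),\qquad P(q)=C(y(q))+R(q).
\]
Since $P\le C$, measured price improvement is never negative.

\paragraph{Traders.} An uninformed trader minimizes the expected \emph{total cost}
\[
u(n)-u(q)+(1-\pi)C(q)+\pi P(q),
\]
where $u(n)-u(q)$ is zero for an inelastic trader. The JIT LP never sells to an informed trader at a markup below $z$. That trader therefore orders exactly the passive units with markup below $z$, and the JIT LP stays out.

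\paragraph{Passive LPs.} Conditional on an uninformed trader, whose order we denote by $q$, unit $x$ is filled with probability
\[
F(x)=(1-\pi)\P(q>x)+\pi\P(y(q)>x).
\]
Its expected profit is $(1-\alpha)\varphi(m(x))F(x)-\alpha\E(z-m(x))^+-\kappa$. This is nonnegative if and only if $F(x)\ge h(m(x))$, where
\[
h(p)=\frac{\alpha\E(z-p)^++\kappa}{(1-\alpha)\varphi(p)}
\]
is the \emph{break-even fill probability}. The function $h$ is continuous and nonincreasing.

\medskip
\noindent\textbf{\textsc{Assumption 1.}} \textit{Passive liquidity is costly at every price, that is, $h(\pb)>0$. When indifferent, the JIT LP chooses the smallest $y$, an uninformed trader the largest order, and an informed trader the smallest order.}

\begin{definition*}
A profile is \emph{viable} if $F(x)\ge h(m(x))$ for almost every $x<L$.
\end{definition*}

A small LP withdraws a position that loses money, so viability is necessary for equilibrium. The frozen profile is always viable.

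\section{The Long-Run Effect of an Ever-Present JIT LP}

We first describe the market without the JIT LP, and then the subgame that follows a given profile.

\begin{proposition}\label{prop:bench}
Let $\pi=0$. There is a pointwise lowest viable profile $m_0$. It is the right-continuous version of
\begin{equation}\label{eq:m0}
\hat m(x)=\min\big(\{p\in[f,\pb]:N(x,p)\ge h(p)\}\cup\{\pb\}\big).
\end{equation}
\end{proposition}

Competition drives each unit to the lowest markup at which it breaks even. We call this market the \emph{benchmark} and write $C_0(q)=\int_0^q m_0(x)\,dx$.

\begin{proposition}\label{prop:sub}
For every profile, every $\pi$ and every $\Gamma$, optimal positions and orders exist, and the following hold.
\begin{enumerate}
\item[(i)] The functions $y$ and $\tau$ are nondecreasing, and $P(q)-P(t)\ge\int_t^q\tau$ for $t<q$.
\item[(ii)] An uninformed trader who orders more than $t$ has $u'(t)\ge\tau(t)$.
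\item[(iii)] If the profile is viable and $\tau(t)<\pb$, then $1-\pi+\pi\P(q>t)\ge h(\tau(t))$.
\item[(iv)] If $\Gamma=0$, then $\tau$ is left-continuous on $(0,\infty)$ and $R(q)=\int_0^q\tau$.
\end{enumerate}
\end{proposition}

Part (iii) concerns the first passive unit that an order of size $t$ leaves unfilled. This unit sets the price $\tau(t)$, and when the JIT LP is present only larger orders pay for it. By part (ii), those orders come from traders who would be willing to buy unit $t$ at that price. If $\pi=1$, such traders must be frequent enough to support a passive unit on their own. A competitive market without the JIT LP would then have supplied unit $t$ at that price or better. This gives the main result.

\begin{theorem}\label{thm:main}
Let $\pi=1$. For every population of traders, every $\Gamma$ and every viable profile $m$:
\begin{enumerate}
\item[(i)] $P-C_0$ is nonnegative and nondecreasing, and $m\ge m_0$.
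\item[(ii)] Every uninformed trader orders weakly less than in the benchmark, and every trader is weakly worse off.
\item[(iii)] If $\Gamma=0$, then for every $q$,
\[
R(q)\ge C_0(q)\qquad\text{and}\qquad P(q)\ge C_0(q)+C(y(q)).
\]
In particular, an uninformed trader whose order uses any passive liquidity is strictly worse off.
\end{enumerate}
\end{theorem}

The withdrawal of passive liquidity thus offsets the measured price improvement at every order size, and may more than offset it. No condition on elasticity is needed.

The bounds in part (iii) are attained by inelastic traders. Their orders do not respond to entry, so a negligible new position at $p$ is filled whenever the order clears above $p$. For inelastic traders and $\Gamma=0$, call a viable profile a \emph{free-entry equilibrium} if
\begin{equation}\label{eq:entry}
(1-\pi)\P(m(n-)>p)+\pi\P(\tau(n)>p)\le h(p)\qquad\text{for all }p\in[f,\pb).
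\end{equation}
Call $S$ \emph{regular} if it is continuous, and strictly decreasing wherever it is positive.

\begin{proposition}\label{prop:closed}
Let $\pi=1$ and $\Gamma=0$. Suppose that traders are inelastic, $S$ is regular and $h$ is strictly decreasing. There is a unique free-entry equilibrium. It has $\tau=m_0$, $R=C_0$ and
\begin{equation}\label{eq:closed}
P(q)=\int_0^q m_0(t)\left(1+\log\frac{m_0(q)}{m_0(t)}\right)dt .
\end{equation}
\end{proposition}

Each order clears at the same final price as in the benchmark, but more of it is executed at that price. Suppose that $m_0(t)=f+t/d$ below $\pb$, and consider an order $q\le L$ for which $f$ is negligible relative to $q/d$. Then
\[
C_0(q)\approx\frac{q^2}{2d},\qquad C(q)\approx\frac{q^2}{d},\qquad P(q)\approx\frac{3q^2}{4d}.
\]
The trader saves a quarter of the posted cost and pays one and a half times the benchmark cost.

\section{Liquidity Freezes and Random Arrival}

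\paragraph{Unraveling from the Top.} Define, with $\sup\emptyset=0$,
\[
b(p)=\sup\{x\ge0:N(x,p)\ge h(p)\},\qquad Q(p)=\sup\{q\ge0:\tau(q)\le p\}.
\]
Thus $b(p)$ is the depth that demand at markup $p$ can support. The quantity $Q(p)$ is the largest order that clears at or below $p$, counting both passive and JIT liquidity.

\begin{theorem}\label{thm:freeze}
Let $\Gamma=0$.
\begin{enumerate}
\item[(i)] For $p\in[f,\pb)$, the benchmark offers $\sup_{f\le s\le p}b(s)$ units at markups up to $p$. If $\pi=1$, every viable profile has
\[
Q(p)\le\inf_{p\le s<\pb}b(s).
\]
\item[(ii)] If $1-\pi+\pi\P(u'(0)\ge\pb)<h(\pb)$, the only viable profile is a liquidity freeze.
\item[(iii)] Suppose traders have a common valuation $v\in(f,\pb)$. A viable profile with $L>0$ exists if $h(v)<1-\pi$, and does not exist if $h(v)>1-\pi$.
\end{enumerate}
\end{theorem}

Without the JIT LP, depth at a price needs support from demand at \emph{some} price at or below it. With an ever-present JIT LP, it needs support at \emph{every} price at or above it. In particular, if $\pi=1$ and no trader would pay $\pb$, the pool freezes however small adverse selection is.

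Part (iii) uses the linear valuation of \citet{CJZ}, with finite needs. When $\kappa=0$, the critical odds of informed trading are
\[
\frac{\alpha}{1-\alpha}=(1-\pi)\,\frac{\varphi(v)}{\E(z-v)^+}.
\]
The JIT LP multiplies these odds by $1-\pi$ at every valuation below $\pb$, just as if it took the whole of every uninformed order it saw.

\paragraph{When Random Arrival Can Help.} For $\pi<1$, Theorem \ref{thm:main} can fail. Whether it survives on average depends on the \emph{mean residual life} of needs,
\[
e(x)=\E[\,n-x\mid n>x\,],\qquad\text{defined where }S(x)>0 .
\]

\begin{theorem}\label{thm:tail}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose traders have a common valuation $v\in(f,\infty]$ and $e$ is nonincreasing. For every $\pi$, every $\Gamma$ and every viable profile, the average total cost of uninformed traders is at least its benchmark value.
\item[(ii)] Suppose traders are inelastic, $\Gamma=0$, $S$ is regular and $e$ is not nonincreasing. For some choice of the remaining primitives, there is a free-entry equilibrium in which their average total cost is strictly below its benchmark value.
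\end{enumerate}
\end{theorem}

Part (i) covers constant, uniform and exponential needs, and all log-concave densities. The reason for the condition is that passive LPs adjust until each price is reached at least as often as in the benchmark. What can change is the number of units still to be bought when that price is reached. In a thinner pool, smaller orders also reach it when the JIT LP is absent. With a heavy tail those orders have less left to buy, which can lower the average cost.

\section{A Settlement Rule under Which JIT Liquidity Helps}

In this section $\Gamma=0$. A \emph{settlement rule} specifies the outcome when the JIT LP meets an uninformed order $q$ at a profile $m$. The outcome consists of a payment $T(q)$ by the trader and an income $w(x,q)$ for each passive unit $x<L$. The rule does not depend on the population of traders.

\begin{definition*}
A rule is \emph{self-financing} if $T(q)\ge\int_0^L w(x,q)\,dx$. It \emph{never crowds out} if, for every profile, population and $\pi$, almost every passive unit has at least the expected income from uninformed orders that it has when $\pi=0$.
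\end{definition*}

Let $\Phi(q)=\int_0^q\varphi(m(x))\,dx$. The \emph{rebate rule} with share $\rho\in(0,1]$ forbids depositing and withdrawing within one block. In its place, it gives the JIT LP the option to fill the whole order from its own inventory on the terms
\[
w(x,q)=\varphi(m(x))\one\{x<q\},\qquad T(q)=C(q)-\rho\,\big(C(q)-\Phi(q)\big).
\]
The JIT LP receives $T(q)$, pays the passive LPs, and accepts when indifferent. If it declines, the swap is executed against the pool. With $\varphi$ as in \eqref{eq:phi}, a contract can compute these terms from the state of the pool and the order.

\begin{theorem}\label{thm:rule}
Let $\Gamma=0$.
\begin{enumerate}
\item[(i)] A self-financing rule that never crowds out has $w(x,q)\ge\varphi(m(x))\one\{x<q\}$ for almost every $x<L$, and hence $T(q)\ge\Phi(q)$ for $q\le L$.
\item[(ii)] The rebate rule is self-financing and never crowds out. For $\rho=1$ it attains these bounds.
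\item[(iii)] Under the rebate rule, for every population and every $\pi$, there is a lowest viable profile $m_\pi$. It equals the benchmark at $\pi=0$ and is nonincreasing in $\pi$. At this profile, every trader's order and expected surplus are nondecreasing in $\pi$.
\end{enumerate}
\end{theorem}

On the passive units, $C-\Phi$ is the profit of the reverse trade. The rule therefore lets the JIT LP displace the arbitrageur and leaves passive income intact. Rebates enlarge orders, which raises passive income and attracts more depth. An informed trader gains nothing by filling their own order as a JIT LP, since this pays the passive LPs and takes no coins from them.

The two-tiered fee of \citet{CJZ} transfers at most the fee on the original swap. By \eqref{eq:phi}, this is less than what a displaced unit loses at any markup above $f$. Part (i) shows that such a transfer cannot rule out crowding out in all markets.

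\section{Conclusion}

When LPs choose their ranges and passive capital enters freely, an ever-present monopolist JIT LP does not lower the cost of any market order. Price improvement measured against the posted pool can therefore have the opposite sign to the long-run effect. Compensating displaced positions in full, and sharing the remainder with the trader, reverses the comparison.

The results assume that each trader sends one market order, that the JIT LP screens perfectly and has no fixed cost, and that passive LPs are too small to keep losing positions in order to discipline it. Binding slippage limits, order splitting and price competition among JIT LPs are outside the model. For $\pi<1$ and heterogeneous valuations, we give a freeze condition and a remedy, but we do not sign the welfare effect under existing settlement.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:bench}}

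The proposition is the case $g(p)=p$ of the following lemma.

\begin{lemma}\label{lem:g}
Let $g:[f,\pb]\to(0,\infty)$ be continuous and nondecreasing. Suppose an uninformed trader pays $g(m(x))$ in expectation for unit $x$, and a passive unit $x$ earns $\varphi(m(x))$ exactly when $q>x$. Then the lowest viable profile exists and is the right-continuous version of
\[
\hat m_g(x)=\min\big(\{p\in[f,\pb]:N(x,g(p))\ge h(p)\}\cup\{\pb\}\big).
\]
\end{lemma}

\begin{proof}
The trader's objective is concave and the largest optimum is chosen. Hence
\[
\{q>x\}\subseteq\{u'(x)\ge g(m(x))\}\subseteq\{q\ge x\}.
\]
It follows that $\P(q>x)=N(x,g(m(x)))$ for all but countably many $x$. So $m$ is viable if and only if
\begin{equation}\label{eq:viab0}
N(x,g(m(x)))\ge h(m(x))\qquad\text{for almost every }x<L.
\end{equation}

The function $N(x,\cdot)$ is nonincreasing and left-continuous, hence upper semicontinuous. The minimum defining $\hat m_g$ is therefore attained. Since $N$ is nonincreasing in $x$, $\hat m_g$ is nondecreasing. For large $x$ we have $N(x,g(p))\le S(x)<h(\pb)$ for all $p$, so $\hat m_g(x)=\pb$. The right-continuous version of $\hat m_g$ is thus a profile. It differs from $\hat m_g$ at countably many points, so it satisfies \eqref{eq:viab0}.

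Any profile satisfying \eqref{eq:viab0} is at least $\hat m_g$ almost everywhere. By right-continuity, it is everywhere at least the right-continuous version.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sub}}

The function $G$ is upper semicontinuous on $\{0\le y\le q\}$, and $G(q,q)=0$. So \eqref{eq:jit} has a smallest maximizer, and its value $V(q)$ is nonnegative.

\paragraph{Part (i).} Monotonicity follows from the argument of \citet{Topkis}. Suppose $q<q'$ but $y'=y(q')<y=y(q)$. Since $V(q')\ge0$, $\Gamma$ is finite on $[0,q'-y']$. By monotonicity of $m$ and convexity of $\Gamma$,
\begin{align*}
&[G(y,q')-G(y',q')]-[G(y,q)-G(y',q)]\\
&\quad=(m(y)-m(y'))(q'-q)+\Gamma(q'-y')+\Gamma(q-y)-\Gamma(q'-y)-\Gamma(q-y')\ \ge\ 0 .
\end{align*}
The second bracket is positive because $y$ is the smallest maximizer at $q$. So the first is positive, which contradicts the optimality of $y'$. Hence $y(\cdot)$ and $\tau$ are nondecreasing.

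For $t<q$, we have $m\ge\tau(t)$ on $[y(t),y(q)]$ and $\tau(q)\ge\tau(t)$. Therefore
\begin{equation}\label{eq:incr}
P(q)-P(t)=\int_{y(t)}^{y(q)}m+\tau(q)(q-y(q))-\tau(t)(t-y(t))\ \ge\ \tau(t)(q-t).
\end{equation}
Summing over partitions of $[t,q]$ with vanishing mesh gives $P(q)-P(t)\ge\int_t^q\tau$.

\paragraph{Existence of optimal orders.} Let $q_k\uparrow q$ and $y^-=\lim y(q_k)\le y(q)$. We claim that $\liminf V(q_k)\ge V(q)$. If $y(q)=q$, this holds because $V(q)=0$. Otherwise $y(q)$ is feasible at $q_k$ for large $k$. As $\Gamma$ is nondecreasing,
\[
V(q_k)\ge\tau(q)(q_k-y(q))-\Gamma(q-y(q))\to V(q),
\]
which proves the claim. Upper semicontinuity now gives $G(y^-,q)\ge V(q)$, so $y^-=y(q)$. By lower semicontinuity of $\Gamma$,
\[
V(q)\le\liminf V(q_k)\le\tau(q-)(q-y(q))-\Gamma(q-y(q)).
\]
Thus $\tau(q-)=\tau(q)$ whenever $y(q)<q$. It follows that $R$ and $P$ are left-continuous. Being also nondecreasing, $P$ is lower semicontinuous. Orders above $n$ are strictly worse than $n$, so the trader has a largest optimal order in $[0,n]$.

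\paragraph{Part (ii).} This is immediate for an inelastic trader. Otherwise, let the order be $q>t$. We have $C(q)-C(t)\ge m(t)(q-t)\ge\tau(t)(q-t)$. Together with \eqref{eq:incr}, optimality and concavity, this gives
\[
u'(t)(q-t)\ge u(q)-u(t)\ge\tau(t)(q-t).
\]

\paragraph{Part (iii).} Since $m(y(t))<\pb$, we have $y(t)<L$. For $x\in(y(t),L)$, the event $y(q)>x$ implies $q>t$. Hence, for almost every such $x$,
\[
h(m(x))\le F(x)\le1-\pi+\pi\P(q>t).
\]
Let $x\downarrow y(t)$, and use the right-continuity of $m$ and the continuity of $h$.

\paragraph{Part (iv).} If $\Gamma=0$ and $q>0$, then $R(q)\ge fq>0$. So $y(q)<q$, and $\tau$ is left-continuous at $q$. Moreover $R(q)=\sup_{y\ge0}m(y)(q-y)$, since the terms with $y>q$ are negative. Thus $R$ is convex and Lipschitz, $R(0)=0$, and $\tau(q)$ is a subgradient at $q$. Hence $R(q)=\int_0^q\tau$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

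Fix $t\ge0$. If $\tau(t)<\pb$, parts (ii) and (iii) of Proposition \ref{prop:sub} with $\pi=1$ give
\[
N(t,\tau(t))\ge\P(q>t)\ge h(\tau(t)).
\]
By \eqref{eq:m0}, $\tau(t)\ge\hat m(t)$. This inequality is trivial if $\tau(t)=\pb$, so it holds for every $t$. Proposition \ref{prop:sub}(i) then gives
\[
P(q)-P(t)\ge\int_t^q\tau\ge C_0(q)-C_0(t)\qquad(t<q).
\]
Also $P(0)=C_0(0)=0$. Since $m(t)\ge\tau(t)\ge\hat m(t)$ and $m$ is right-continuous, $m\ge m_0$. This proves (i).

Uninformed traders are weakly worse off because $P\ge C_0$, and informed traders because $m\ge m_0$. An inelastic trader's order does not change. Consider any other uninformed trader, with benchmark order $q_0$ and new order $q$. If $q>q_0$, then
\[
u(q)-u(q_0)\ge P(q)-P(q_0)\ge C_0(q)-C_0(q_0).
\]
So $q$ is also optimal in the benchmark, although $q_0$ is the largest optimum there. This contradiction proves (ii).

If $\Gamma=0$, Proposition \ref{prop:sub}(iv) gives $R(q)=\int_0^q\tau\ge C_0(q)$. Part (iii) follows from $P(q)=R(q)+C(y(q))$ and $C(y(q))\ge f\,y(q)$. \qed

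\subsection{Proof of Proposition \ref{prop:closed}}

If $h(\pb)\ge1$, then $m_0\equiv\pb$. By Theorem \ref{thm:main} only the frozen profile is viable. It satisfies \eqref{eq:entry}, and the claims hold. Assume from now on that $h(\pb)<1$.

Here $N(x,p)=S(x)$, so $m_0=\hat m$ is continuous and $b(p)=S^{-1}(\min\{h(p),1\})$. Let $p_0=m_0(0)<\pb$. The function $b$ is continuous, vanishes on $[f,p_0)$, and is strictly increasing on $[p_0,\pb]$. For $q>0$ and $p<\pb$,
\begin{equation}\label{eq:inv}
m_0(q)>p\iff S(q)<h(p)\iff q>b(p).
\end{equation}

\paragraph{Existence.} Define
\[
Y(p)=\frac1p\int_f^p b(s)\,ds .
\]
Then $Y(p_0)=0$, and $Y'=(b-Y)/p>0$ on $(p_0,\pb]$. Let $m$ be the inverse of $Y|_{[p_0,\pb]}$ on $[0,Y(\pb)]$, and let $m=\pb$ beyond that interval.

Writing $y=Y(p)$, the JIT LP maximizes $pq-\int_f^p b$ over $[p_0,\pb]$. This function is strictly concave with derivative $q-b(p)$, so by \eqref{eq:inv} its maximizer is $m_0(q)$. The maximum is positive for $q>0$, so the constraint $y\le q$ does not bind. Thus $\tau=m_0$ and
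\[
\P(\tau(n)>p)=S(b(p))=\min\{h(p),1\}\qquad(p<\pb),
\]
which gives \eqref{eq:entry}. A unit $x<L$ is filled exactly when $\tau(n)>m(x)$. This has probability $h(m(x))$, because $h(p_0)\le1$. So $m$ is viable.

\paragraph{Uniqueness.} In any free-entry equilibrium, $\tau\ge m_0$ by the proof of Theorem \ref{thm:main}. Suppose that $\tau(q)>p=m_0(q)$ for some $q>0$. Then $p<\pb$, and by left-continuity $\tau(q')>p$ for some $q'<q$. Hence
\[
\P(\tau(n)>p)\ge S(q')>S(q)\ge h(p),
\]
contrary to \eqref{eq:entry}. Therefore $\tau=m_0$ on $(0,\infty)$, $R=C_0$, and $y(q)=q-C_0(q)/m_0(q)$.

So $y(\cdot)$ is the same in all equilibria. It equals $Y(m_0(\cdot))$, which takes every value in $(0,Y(\pb)]$. The identity $m(y(q))=m_0(q)$, monotonicity and right-continuity then determine $m$.

\paragraph{The cost formula.} By \eqref{eq:inv}, $\int_f^p b=\int_0^\infty(p-m_0(t))^+dt$. Hence
\[
Y(p)=\int_0^\infty\Big(1-\frac{m_0(t)}{p}\Big)^+dt,\qquad
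Y'(p)=\frac1{p^2}\int_0^\infty m_0(t)\one\{m_0(t)<p\}\,dt\quad\text{a.e.}
\]
By Fubini's theorem,
\[
C(y(q))=\int_f^{m_0(q)}p\,Y'(p)\,dp=\int_0^q m_0(t)\log\frac{m_0(q)}{m_0(t)}\,dt .
\]
Adding $R(q)=C_0(q)$ gives \eqref{eq:closed}. \qed

\subsection{Proof of Theorem \ref{thm:freeze}}

Let $m$ be viable and $p\in[m(0),\pb)$. If $\tau(q)\le p$, then $pq\ge R(q)\ge\pb(q-L)$, so $Q(p)$ is finite. We have $\tau(Q(p))\le p$, by left-continuity if $Q(p)>0$ and because $\tau(0)=m(0)$ otherwise.

Suppose a trader orders $q>Q(p)$, and take $t\in(Q(p),q)$. Proposition \ref{prop:sub}(ii) gives $u'(Q(p))\ge u'(t)\ge\tau(t)>p$. Applying Proposition \ref{prop:sub}(iii) at $Q(p)$, and using that $h$ is nonincreasing, we obtain
\begin{equation}\label{eq:top}
1-\pi+\pi\,\P\big(u'(Q(p))>p\big)\ge h(p)\qquad\text{for every }p\in[m(0),\pb).
\end{equation}
This holds even at prices where no liquidity is posted.

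\paragraph{Part (i).} For $p<\pb$, we have $\hat m(x)\le p$ if and only if $N(x,s)\ge h(s)$ for some $s\in[f,p]$. These $x$ form an interval of length $\sup_{f\le s\le p}b(s)$.

Now let $\pi=1$. If $p<m(0)$, then $Q(p)=0$. Otherwise, for each $s\in[p,\pb)$, \eqref{eq:top} gives $N(Q(s),s)\ge h(s)$. Hence $Q(p)\le Q(s)\le b(s)$.

\paragraph{Part (ii).} If $L>0$, then $m(0)<\pb$. Bound $u'(Q(p))$ by $u'(0)$ in \eqref{eq:top} and let $p\uparrow\pb$. This gives $1-\pi+\pi\P(u'(0)\ge\pb)\ge h(\pb)$, contrary to the hypothesis.

\paragraph{Part (iii).} If a viable profile has $L>0$, some uninformed trader places a positive order. Proposition \ref{prop:sub}(ii) then gives $v\ge m(0)$, and \eqref{eq:top} at $p=v$ reads $1-\pi\ge h(v)$.

Conversely, let $h(v)<1-\pi$. Choose $p\in(f,v)$ with $h(p)<1-\pi$, and $\ell>0$ with $(1-\pi)S(\ell)\ge h(p)$. Let $m=p$ on $[0,\ell)$ and $m=\pb$ elsewhere. For $q\le\ell$ we have $P(q)=C(q)=pq$, so each uninformed trader orders at least $\min\{n,\ell\}$. Thus $F(x)\ge(1-\pi)S(\ell)\ge h(p)$ for $x<\ell$, and $m$ is viable. \qed

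\subsection{Proof of Theorem \ref{thm:tail}}

\paragraph{Part (i).} Assign a cost to each of the $n$ units that a trader needs: its markup if it is bought, and $v$ if it is forgone. Let $U(p)$ be the number of units with cost at least $p$. The realized total cost is $\int_0^\infty U(p)\,dp$. Define $U_0$ in the same way for the benchmark, where unit $x<n$ costs $\min\{m_0(x),v\}$. It suffices to show that $\E U(p)\ge\E U_0(p)$ for each $p$.

This is trivial for $p>\min\{v,\pb\}$. Fix $p\le\min\{v,\pb\}$ and set
\[
X=\min\{x:m(x)\ge p\},\qquad X_0=\min\{x:m_0(x)\ge p\},\qquad A=\{y(q)\ge X\}.
\]
Then $U_0(p)=(n-X_0)^+$. If $X=0$, then $U(p)=n$. If $S(X_0)=0$, then $U_0(p)=0$ almost surely. We may therefore assume that $X>0$ and $S(X_0)>0$.

\emph{Step 1: the price $p$ is reached at least as often as in the benchmark.} For $x<X$ we have $m(x)<p\le v$, so $N(\cdot,m(x))=S(\cdot)$. Since $X\le L$ and $q\le n$, viability gives
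\[
S(x)\ge F(x)\ge h(m(x))\qquad\text{for almost every }x<X.
\]
For these $x$ we get $\hat m(x)\le m(x)<p$, and so $X\le X_0$.

For such an $x$ and any $t>X_0$, we have $\hat m(t)\ge p>m(x)$. By \eqref{eq:m0},
\[
S(t)<h(m(x))\le F(x)\le(1-\pi)S(x)+\pi\P(y(q)>x).
\]
Letting $t\downarrow X_0$ and $x\uparrow X$ yields
\begin{equation}\label{eq:reach}
S(X_0)\le(1-\pi)\P(n\ge X)+\pi\P(A).
\end{equation}

\emph{Step 2: the number of units that remain.} Let $\bar e=\E[n-X\mid n\ge X]$, which equals $e(X-)$. Since $e$ is nonincreasing and $X\le X_0$, we have $\bar e\ge e(X_0)$.

If the JIT LP is absent, every needed unit beyond the first $X$ costs at least $p$. So $U(p)\ge(n-X)^+$, whose mean is $\bar e\,\P(n\ge X)$.

If the JIT LP is present, we claim that the mean of $U(p)$ is at least $\bar e\,\P(A)$. Assume that $\P(A)>0$, and let $Z=\inf\{t:y(t)\ge X\}\in[X,\infty)$. On $A$ we have $n\ge q\ge Z$ and $\tau(q)\ge p$, so $U(p)\ge n-X$. Off $A$ we have $q\le Z$, so $U(p)\ge n-q\ge(n-Z)^+$. In both cases
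\[
U(p)\ge(n-Z)^++(Z-X)\one_A .
\]
Since $\P(n\ge Z)\ge\P(A)$, the mean of the right side is at least
\[
\P(A)\big(\E[n\mid n\ge Z]-X\big)\ge\P(A)\big(\E[n\mid n\ge X]-X\big)=\bar e\,\P(A).
\]
This proves the claim. Combining the two cases with \eqref{eq:reach},
\[
\E U(p)\ge\bar e\,S(X_0)\ge e(X_0)S(X_0)=\E U_0(p).
\]

\paragraph{Part (ii).} The function $e$ is continuous, so there are $0<a<c$ with $S(c)>0$ and $e(a)<e(c)$. Take
\[
\pi=1-S(c)/S(a),\qquad\alpha=0,\qquad\varphi\equiv f,\qquad\kappa=fS(c).
\]
Then $h\equiv S(c)$. The benchmark offers $c$ units at markup $f$, and its average cost is
\[
f\,\E[n]+(\pb-f)\,S(c)e(c).
\]

Consider the profile that offers $\ell$ units at $f$ and the rest at $\pb$, and let $Z=\ell\pb/(\pb-f)$. The JIT LP chooses $y=0$ for $q\le Z$ and $y=\ell$ for $q>Z$. By the intermediate value theorem, some $\ell\in[a,c]$ satisfies
\[
(1-\pi)S(\ell)+\pi S(Z)=S(c).
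\]
For this $\ell$ the profile is viable and satisfies \eqref{eq:entry} with equality. Its average cost is
\[
f\,\E[n]+(\pb-f)\Big\{(1-\pi)\E(n-\ell)^++\pi\E\big[(n-\ell)\one\{n>Z\}\big]\Big\}.
\]
As $\pb\downarrow f$ we have $Z\to\infty$, and hence $\ell\to a$. The term in braces tends to $(1-\pi)S(a)e(a)=S(c)e(a)$, which is less than $S(c)e(c)$. Any $\pb$ close enough to $f$ therefore gives the result. \qed

\subsection{Proof of Theorem \ref{thm:rule}}

\paragraph{Part (i).} Fix $m$ and $q>0$. Take $\pi=1$ and inelastic traders with $n=q$. A passive unit $x$ earns $w(x,q)$, and it would earn $\varphi(m(x))\one\{x<q\}$ at $\pi=0$. This gives the first bound. Integrating it over $x<L$ gives the second.

\paragraph{Part (ii).} Since $\varphi(p)\le p$, we have $C\ge T\ge\Phi\ge\int_0^L w(x,\cdot)\,dx$. So the rule is self-financing and the JIT LP accepts every uninformed order. For $\rho=1$ we have $T=\Phi$.

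The JIT LP accepts an informed order only if $T(q)\ge zq$, in which case the trader makes no profit. A nonzero order for exactly the passive units with markup below $z$ has $T(q)\le C(q)<zq$, and is declined. The informed trader therefore behaves as before, and $h$ is unchanged.

An uninformed trader pays $g_\pi(m(x))$ in expectation for unit $x$, where
\[
g_\pi(p)=(1-\pi\rho)p+\pi\rho\,\varphi(p).
\]
This function is positive, continuous, nondecreasing in $p$ and nonincreasing in $\pi$. At a fixed profile, each uninformed order is thus nondecreasing in $\pi$. A passive unit $x$ earns $\varphi(m(x))$ exactly when $q>x$, whether or not the JIT LP arrives. So the rule never crowds out.

\paragraph{Part (iii).} Lemma \ref{lem:g} with $g=g_\pi$ gives the lowest viable profile $m_\pi$, which is the benchmark at $\pi=0$. The set $\{p:N(x,g_\pi(p))\ge h(p)\}$ grows with $\pi$, so $m_\pi(x)$ is nonincreasing in $\pi$. So is $g_\pi(m_\pi(x))$, the expected markup that an uninformed trader pays for unit $x$. Each uninformed trader's order and expected surplus are therefore nondecreasing in $\pi$. The same holds for an informed trader, who buys the passive units with $m_\pi(x)<z$. \qed

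\end{document}
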